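\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

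\begin{document}
\title{A short proof of the central limit theorem under the Dedecker--Rio condition in 2-smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bigot's central limit theorem for stationary, ergodic, adapted sequences of centered and square integrable random variables which take values in a separable 2-smooth Banach space and satisfy the Dedecker--Rio condition. One summation by parts yields both tightness and the limit of the characteristic functionals. The proof uses no blocks, no martingale approximation and no earlier central limit theorem, not even on the real line. It also shows that the space need not have a Schauder basis.
\end{abstract}

\section*{Introduction}

Consider a stationary and ergodic sequence $(X_k)_{k\in\Z}$ of real random variables with mean zero and finite variance, adapted to a stationary filtration $(\calF_k)_{k\in\Z}$, and write $S_n=X_1+\dots+X_n$. By a theorem of Dedecker and Rio \cite{DR00}, the central limit theorem (CLT) holds for $S_n/\sqrt n$ whenever
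\begin{equation}\label{DR}\tag{\textbf{\textit{DR}}}
 \big(X_0\,\E(S_n|\calF_0)\big)_{n\geq1}\quad\text{has a limit in }\LL^1 .
\end{equation}

Dedecker and Merlev\`ede \cite{DM03} carried this result over to Hilbert spaces, and Bigot \cite[Theorem 1.4]{Big23} to 2-smooth Banach spaces with a Schauder basis. The conditions of Hannan and of Maxwell--Woodroofe have also been studied in smooth Banach spaces, in \cite{DMP13} and \cite{Cun17} respectively. Bigot's proof cuts $S_n$ into a slowly growing number of blocks, approximates the blocks by martingale differences, and applies Rosi\'nski's CLT for vector-valued martingale arrays \cite[Theorem 5]{Ros82}. Four further results are needed to check the hypotheses: the uniform integrability of the squared normalized sums on the real line \cite[Proposition 1]{DR00}, the convergence of their conditional means, that of their conditional second moments (both from \cite[proof of Theorem 4.18]{MPU19}), and the moment inequality of \cite[Theorem 2.1]{DM15}.

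In this note we prove the theorem directly, and without the basis, from one summation by parts (Lemma \ref{lem:parts}). Applied to the derivative of the squared distance to a finite dimensional subspace, it gives tightness. Applied to a complex exponential, it shows that the characteristic functions of the successive partial sums solve, up to a vanishing error, the Euler scheme for the equation $\varphi'=-\sigma^2\varphi/2$, where $\sigma^2$ is the sum of the covariances. Apart from integration theory, we rely only on the Hahn--Banach theorem, the $\LL^1$ ergodic theorem, Prokhorov's theorem and the uniqueness theorem for characteristic functionals.

The ingredients have well known sources. The summation by parts is the device behind the moment inequalities of \cite{Rio00}, \cite{DD03} and \cite{DM15}, and inequality \eqref{eq:moment} below is a version for quotient seminorms of the case $p=2$ of \cite[Theorem 2.1]{DM15}. The tightness criterion is de Acosta's flat concentration \cite{dA70}. It also appears in \cite{Ros82}, and it is checked in \cite{Big23} by means of the inequality of \cite{DM15} and the projections attached to the basis. On the real line, telescoping sums are combined with the ergodic theorem in \cite{Ded98} and \cite{DR00}, within Lindeberg's method. Looking instead for an approximate differential equation for the characteristic function is in the spirit of Stein's method, as used in \cite{Tik80} and \cite{Bol82}. What we add is the observation that, arranged in this way, the summation by parts gives an exact formula, \eqref{eq:exact}, in which the Dedecker--Rio condition lets one pass to the limit at once. The same lemma then proves both halves of the theorem.

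Section \ref{sec:clt} contains the definitions, the theorem and the two propositions into which it splits. All three statements are proved in Section \ref{sec:proofs}.

\section{A CLT in 2-smooth Banach spaces}\label{sec:clt}

Throughout, $(\B,\norm{\cdot})$ denotes a real separable Banach space and $(\B^*,\norm{\cdot}_*)$ its dual. We use smoothness in the sense of Pisier \cite{Pis75}.

\begin{df}\label{df:smooth}
The space $\B$ is 2-smooth if there is $d>0$ such that
\begin{equation}\label{eq:smooth}
 \norm{x+y}^2+\norm{x-y}^2\leq 2\norm{x}^2+2d^2\norm{y}^2\qquad\text{for all }x,y\in\B .
\end{equation}
\end{df}

\begin{rem}\label{rem:def}
The definition used in \cite{Big23} requires that $\psi_2=\norm{\cdot}^2$ satisfy $D^2\psi_2(x)(u,u)\leq d_0^2\norm{u}^2$ for some $d_0$, all $x\neq0$ and all $u$. This implies \eqref{eq:smooth} with $d^2=\max(1,d_0^2/2)$. Indeed, if $x$ and $y$ are linearly independent, then $s\mapsto\norm{x+sy}^2-d_0^2\norm{y}^2s^2/2$ is concave, and we compare its values at $-1$, $0$ and $1$. If they are collinear, they satisfy the parallelogram identity.
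\end{rem}

\begin{exm}
Hilbert spaces satisfy \eqref{eq:smooth} with $d=1$. For $2\leq p<\infty$, the spaces $L^p(\mu)$ satisfy it with $d^2=p-1$ (see \cite[Proposition 2.1]{Pin94}). They are the setting of the applications to empirical processes in \cite[Section 2]{Big23}.
\end{exm}

Stationarity has its usual meaning. We are given a bijective, bimeasurable and measure preserving transformation $T$ of a probability space $(\Omega,\calF,\Proba)$, a $\sigma$-algebra $\calF_0\subseteq T^{-1}(\calF_0)$ and an $\calF_0$-measurable variable $X_0$, and we put $\calF_k=T^{-k}(\calF_0)$ and $X_k=X_0\circ T^k$. Ergodicity, when assumed, is required only of the sequence $(X_k)_{k\in\Z}$ and not of $T$. We set $S_0=0$ and $S_n=X_1+\dots+X_n$.

By Remark \ref{rem:def}, the following statement contains \cite[Theorem 1.4]{Big23}.

\begin{thm}\label{thm:main}
Let $\B$ be a separable 2-smooth Banach space. Let $(X_k)_{k\in\Z}$ be a stationary and ergodic sequence in $\B$, adapted to the stationary filtration $(\calF_k)_{k\in\Z}$, with $\E\norm{X_0}^2<\infty$ and $\E X_0=0$. Suppose that
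\begin{equation}\label{eq:H}
 \big(\norm{X_0}\,\E(S_n|\calF_0)\big)_{n\geq1}\quad\text{has a limit in }\LL^1_{\B}.
\end{equation}
Then $S_n/\sqrt n$ converges in distribution in $\B$ to a centered Gaussian variable $G$, and
\begin{equation}\label{eq:cov}
 \cov\big(x^*(G),y^*(G)\big)=\sum_{k\in\Z}\cov\big(x^*(X_0),y^*(X_k)\big)\qquad\text{for all }x^*,y^*\in\B^* .
\end{equation}
\end{thm}

The theorem follows from the next two propositions. The proof of the first does not use ergodicity, and the proof of the second does not use smoothness.

\begin{prp}\label{prp:tight}
Under the assumptions of Theorem \ref{thm:main}, the sequence $(S_n/\sqrt n)_{n\geq1}$ is tight in $\B$.
\end{prp}

\begin{prp}\label{prp:cf}
Under the assumptions of Theorem \ref{thm:main}, for every $x^*\in\B^*$,
\[
 \lim_{n\to\infty}\E\, e^{\ii x^*(S_n)/\sqrt n}=e^{-\sigma^2(x^*)/2},
 \qquad\text{where}\quad\sigma^2(x^*)=\sum_{k\in\Z}\cov\big(x^*(X_0),x^*(X_k)\big).
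\]
\end{prp}

\section{Proofs}\label{sec:proofs}

For $j\geq0$ put
\[
 R_j=\E(X_0+\dots+X_j|\calF_0)=X_0+\E(S_j|\calF_0).
\]
Condition \eqref{eq:H} says that $\E(\norm{X_0}\norm{R_j-R_{j'}})\to0$ as $j,j'\to\infty$. By the Cauchy criterion, for all $x^*,y^*\in\B^*$,
\begin{equation}\label{eq:H2}
 \norm{X_0}\norm{R_j}\quad\text{and}\quad x^*(X_0)\,y^*(R_j)\quad\text{converge in }\LL^1\text{ as }j\to\infty .
\end{equation}
This is all we shall use of \eqref{eq:H}. Taking expectations, we see that the part $k\geq0$ of the series in \eqref{eq:cov} converges. By stationarity, exchanging $x^*$ and $y^*$ amounts to changing $k$ into $-k$. Hence the whole series converges, and it defines a symmetric bilinear form on $\B^*$.

\subsection{A general identity}

\begin{lem}\label{lem:parts}
Let $U_0\in\B^*$ be non-random and, for $1\leq k\leq m$, let $U_k$ be a square integrable, strongly $\calF_k$-measurable variable with values in $\B^*$. Then
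\[
 \sum_{k=1}^m\E\big[U_k(X_k)\big]=\sum_{k=1}^m\E\big[(U_k-U_{k-1})(R_{m-k}\circ T^k)\big].
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:parts}]
Summation by parts gives
\[
 \sum_{k=1}^mU_k(X_k)=U_0(S_m)+\sum_{k=1}^m(U_k-U_{k-1})(X_k+\dots+X_m).
\]
Take expectations. The term $U_0(S_m)$ is centered. Since $U_k-U_{k-1}$ is $\calF_k$-measurable, we may replace $X_k+\dots+X_m$ by its conditional expectation given $\calF_k$, which is $R_{m-k}\circ T^k$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:tight}}

\noindent\textit{Step 1: a moment bound.}
Let $F$ be a linear subspace of $\B$ and let $q_F(x)=\inf_{f\in F}\norm{x-f}$. We claim that
\begin{equation}\label{eq:moment}
 \E\,q_F^2(S_n)\leq 8d^2\sum_{j=0}^{n-1}\E\big[q_F(X_0)\norm{R_j}\big].
\end{equation}

We first recall the classical convexity argument showing that $\psi=q_F^2$ has a Lipschitz derivative. Applying \eqref{eq:smooth} to $x-f$ and $y-g$ and minimizing over $f,g\in F$, we get
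\[
 \psi(x+y)+\psi(x-y)\leq2\psi(x)+2d^2\psi(y).
\]
As $\psi$ is convex and continuous, the Hahn--Banach theorem provides, for each $x$, some $J_x\in\B^*$ such that
\[
 \rho(x,y):=\psi(x+y)-\psi(x)-J_x(y)\geq0\qquad\text{for all }y\in\B .
\]
Then $\rho(x,y)\leq\rho(x,y)+\rho(x,-y)\leq2d^2\psi(y)$. So, for $s>0$ and $\norm{u}\leq s$,
\[
 (J_{x+y}-J_x)(u)=\rho(x,y+u)-\rho(x,y)-\rho(x+y,u)\leq 2d^2\psi(y+u)\leq2d^2\big(q_F(y)+s\big)^2 .
\]
Taking the supremum over $u$, dividing by $s$ and letting $s$ decrease to $q_F(y)$, we obtain
\begin{equation}\label{eq:lip}
 \norm{J_{x+y}-J_x}_*\leq8d^2q_F(y).
\end{equation}

In particular $x\mapsto J_x$ is Lipschitz, so Lemma \ref{lem:parts} applies to $U_k=J_{S_k}$. The inequality $\rho(S_k,-X_k)\geq0$ reads $\psi(S_k)-\psi(S_{k-1})\leq U_k(X_k)$. Summing over $k$, and using the lemma and then \eqref{eq:lip}, we find
\[
 \E\,\psi(S_n)\leq\sum_{k=1}^n\E\big[U_k(X_k)\big]\leq8d^2\sum_{k=1}^n\E\big[q_F(X_k)\norm{R_{n-k}\circ T^k}\big].
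\]
By stationarity, this is \eqref{eq:moment}.

\medskip
\noindent\textit{Step 2: a compact set.}
Fix a dense sequence in $\B$ and let $F_l$ be the span of its first $l$ terms, with $F_0=\{0\}$. The variables $\theta_l=q_{F_l}(X_0)/\norm{X_0}$ (with $0/0=0$) lie in $[0,1]$ and tend to $0$ pointwise. By \eqref{eq:moment},
\[
 \sup_{n\geq1}\E\,q_{F_l}^2(S_n/\sqrt n)\leq8d^2\sup_{j\geq0}\E\big[\theta_l\norm{X_0}\norm{R_j}\big].
\]
The family $(\norm{X_0}\norm{R_j})_j$ is uniformly integrable by \eqref{eq:H2}. Hence the right-hand side is finite for $l=0$ and tends to $0$ as $l\to\infty$. Given $\eps>0$, Markov's inequality therefore provides $M>0$ and integers $l_1,l_2,\dots$ such that, for all $n,r\geq1$,
\[
 \Proba\big(\norm{S_n/\sqrt n}>M\big)\leq\eps
 \qquad\text{and}\qquad
 \Proba\big(q_{F_{l_r}}(S_n/\sqrt n)>1/r\big)\leq2^{-r}\eps .
\]
Thus each $S_n/\sqrt n$ belongs with probability at least $1-2\eps$ to the closed set
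\[
 K=\big\{x\in\B:\ \norm{x}\leq M\text{ and }q_{F_{l_r}}(x)\leq1/r\text{ for all }r\geq1\big\}.
\]
For every $r$, this set lies within distance $2/r$ of a bounded subset of a finite dimensional space. So $K$ is totally bounded, hence compact.\qed

\subsection{Proof of Proposition \ref{prp:cf}}

Fix $x^*\in\B^*$ and put $Y_k=x^*(X_k)$ and $c=\sigma^2(x^*)/2$. Let $W$ be the $\LL^1$ limit of $W_j=Y_0\,x^*(R_j)$, which exists by \eqref{eq:H2}, and let $Z=W-Y_0^2/2$. Then $Z$ is $\calF_0$-measurable and $\E Z=c$. For a given $n$, write
\[
 t=1/\sqrt n,\qquad e_k=e^{\ii t x^*(S_k)},\qquad\varphi_k=\E\,e_k .
\]
Below, $m$ ranges over $\{1,\dots,n\}$, and $o(1)$ denotes a term which tends to $0$ as $n\to\infty$, uniformly in $m$.

\medskip
\noindent\textit{Step 1: an exact formula.}
The functions $a(u)=(1-e^{-\ii u})/(\ii u)$ and $b(u)=(1-e^{-\ii u}-\ii u)/u^2$, with $a(0)=1$ and $b(0)=1/2$, are continuous on $\mathbb R$ and bounded in modulus by $1$. Since $e_{k-1}=e_ke^{-\ii tY_k}$,
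\[
 e_k-e_{k-1}=\ii t\,e_kY_k+t^2e_kY_k^2\,b(tY_k)
 \qquad\text{and}\qquad
 e_k-e_{k-1}=\ii t\,e_kY_k\,a(tY_k).
\]
Lemma \ref{lem:parts}, applied to the real and imaginary parts of $U_k=e_kx^*$, and the second equality give
\[
 \sum_{k=1}^m\E[e_kY_k]=\ii t\sum_{k=1}^m\E\big[e_k\,a(tY_k)\,(W_{m-k}\circ T^k)\big].
\]
Summing the first equality over $k$ and taking expectations, we deduce that
\begin{equation}\label{eq:exact}
 \varphi_m=1-\frac1n\sum_{k=1}^m\E\big[e_k\,(Z_{n,m-k}\circ T^k)\big],
 \qquad\text{where}\quad Z_{n,j}=a(tY_0)W_j-b(tY_0)Y_0^2 .
\end{equation}
Now
\[
 \frac1n\sum_{j=0}^{n-1}\E\abs{Z_{n,j}-Z}\leq\frac1n\sum_{j=0}^{n-1}\E\abs{W_j-W}
 +\E\big|(a(tY_0)-1)W\big|+\E\big|(b(tY_0)-\tfrac12)Y_0^2\big| ,
\]
which tends to $0$ by Ces\`aro's lemma and dominated convergence. Therefore
\begin{equation}\label{eq:Lambda}
 \varphi_m=1-\Lambda_m(Z)+o(1),
 \qquad\text{where}\quad\Lambda_m(V)=\frac1n\sum_{k=1}^m\E\big[e_k\,(V\circ T^k)\big]\quad\text{for }V\in\LL^1 .
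\end{equation}

\medskip
\noindent\textit{Step 2: replacing $Z$ by its mean.}
By the ergodic theorem, $A_p=p^{-1}\sum_{j=0}^{p-1}Z\circ T^{-j}$ converges in $\LL^1$ to a $T$-invariant and $\calF_0$-measurable variable $A$. If $T$ is ergodic, then $A=c$. The same is true if only $(X_k)_k$ is ergodic. Indeed, $h=\sign(A-c)$ is invariant, so $\E[hY_0Y_k]=\E[h]\,\E[Y_0Y_k]$ by the ergodic theorem for $(Y_jY_{j+k})_j$. As $h$ is also $\calF_0$-measurable, $\E[hW_j]=\sum_{k=0}^j\E[hY_0Y_k]$. Hence $\E[hZ]=c\,\E[h]$, and $\E\abs{A-c}=\E[h(Z-c)]=0$.

The linear form $\Lambda_m$ satisfies $\abs{\Lambda_m(V)}\leq\E\abs{V}$, and it is almost $T$-invariant. To see this, shift the index of summation: for each fixed $V\in\LL^1$,
\begin{align*}
 \abs{\Lambda_m(V)-\Lambda_m(V\circ T)}
 &\leq\frac1n\sum_{k=1}^m\E\big|(e_k-e_{k-1})(V\circ T^k)\big|+\frac2n\E\abs{V}\\
 &\leq\E\big|(1-e^{-\ii tY_0})V\big|+\frac2n\E\abs{V}=o(1),
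\end{align*}
by dominated convergence. So $\Lambda_m(Z)=\Lambda_m(A_p)+o(1)$ for each fixed $p$, whence
\[
 \limsup_{n\to\infty}\max_{m\leq n}\abs{\Lambda_m(Z)-\Lambda_m(c)}\leq\E\abs{A_p-c}.
\]
Letting $p\to\infty$, we get $\Lambda_m(Z)=\Lambda_m(c)+o(1)$.

\medskip
\noindent\textit{Step 3: solving the equation.}
We have $\Lambda_m(c)=\frac cn\sum_{k=1}^m\varphi_k$ and $\abs{\varphi_k}\leq1$, so \eqref{eq:Lambda} becomes
\[
 \varphi_m=1-\frac cn\sum_{k=0}^{m-1}\varphi_k+o(1),\qquad\varphi_0=1 .
\]
Let $\eta_n\to0$ be a bound on the modulus of the error term. The sequence $(1-c/n)^m$ solves the same equation with no error. Hence $\delta_m=\abs{\varphi_m-(1-c/n)^m}$ satisfies $\delta_0=0$ and $\delta_m\leq\eta_n+\frac{\abs{c}}n\sum_{k<m}\delta_k$. By induction, $\delta_m\leq\eta_n(1+\abs{c}/n)^m$. In particular $\delta_n\leq\eta_ne^{\abs{c}}\to0$, and $\varphi_n\to e^{-c}$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

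By Proposition \ref{prp:tight} and Prokhorov's theorem, the laws of the variables $S_n/\sqrt n$ form a relatively compact sequence. By Proposition \ref{prp:cf}, every limit point has characteristic functional $x^*\mapsto e^{-\sigma^2(x^*)/2}$. A Borel probability measure on a separable Banach space is determined by its characteristic functional, so $S_n/\sqrt n$ converges in distribution to some $G$. Since $\sigma^2(sx^*)=s^2\sigma^2(x^*)$ for all real $s$, each $x^*(G)$ is centered Gaussian with variance $\sigma^2(x^*)$. Finally, the two sides of \eqref{eq:cov} are symmetric bilinear forms which agree on the diagonal, so they are equal.\qed

\end{document}
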